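# Approximability of Operator Mapping on Heterogeneous Switched Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream processing application is a tree of $n$ operators, to be mapped onto processors so as to sustain a given throughput. We study how well this can be done in polynomial time when the processors differ both in speed and in network card bandwidth. We consider switched platforms, on which these two resources are the only bottlenecks.

Our first contribution is a lower bound. Even for a linear pipeline, throughput cannot be approximated within any constant unless P = NP. Nor can it be approximated within $c\log n/(\log\log n)^3$, for some $c>0$, unless NP has quasi-polynomial algorithms. Our second contribution is a deterministic algorithm for arbitrary trees with ratio $O(\log 2K+\sigma)$, where $K$ is the number of processor types and $\sigma$ is the number of data objects shared between operators. For bounded $\sigma$, the two bounds agree up to a factor $O((\log\log K)^3)$. Finally, suppose that processors are purchased, that capacities may be exceeded by a factor $1+\varepsilon$, and that $\sigma=O(\log n)$. Then the best ratio for platform cost is $\Theta(\log n)$ unless P = NP.

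**Keywords:** in-network stream processing, operator mapping, heterogeneous platforms, hardness of approximation, approximation algorithms.

## 1 Introduction

This paper deals with applications that repeatedly evaluate a tree of operators on continuously updated data. Continuous database queries and the analysis of sensor streams are typical examples. Spreading the operators over many processors divides the computation. However, each tree edge that joins two processors then loads the network cards of both. The throughput is set by the most loaded resource.

Benoit, Casanova, Rehn-Sonigo and Robert [1] formalized the mapping problem for processors with different speeds, card bandwidths and prices. They distinguished a constructive scenario, in which processors are purchased, from a non-constructive one, in which the platform is given. They proved NP-completeness, gave integer programs, and evaluated heuristics by simulation. See [2] for concurrent applications and [3] for pipelines. These works leave open what a polynomial-time algorithm can guarantee.

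Guarantees are known when either heterogeneity or communication is absent. On identical processors, with computation and communication times added, operator trees admit constant-factor approximations [4, 5] and an approximation scheme [6]. Eidenbenz and Locher [7] obtain a constant factor for a related objective on identical resources, under further assumptions, and name non-uniform capacities and bandwidths as an open direction. Without communication or shared data, scheduling on unrelated machines [8] gives a constant factor on every switched platform. For general graphs, Bansal et al. [9] minimize the largest boundary of equal parts, while Makarychev and Makarychev [10] allow unequal parts but minimize the total cut.

One might therefore expect a constant factor for trees on heterogeneous platforms, or at least for pipelines. We show that there is none unless P = NP, and we nearly determine the best ratio. We work with *switched* platforms, on which links and data servers are never bottlenecks. They are a special case of the model of [1], so our lower bounds apply to that model in full. Our algorithms need the restriction. Let $n$ be the number of operators, $K$ the number of processor types, and $\sigma$ the number of objects needed by more than one operator. We prove the following:

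- Throughput is NP-hard to approximate within $(\log n)^{\gamma}$ for some $\gamma>0$. It is hard within $\Omega(\log n/(\log\log n)^3)$ unless NP has quasi-polynomial algorithms. Both bounds hold for pipelines with $\sigma=0$ and $K\le 2n$ (Theorem 1).
- Throughput can be approximated within $O(\log 2K+\sigma)$ on every tree, whatever the numbers of operators and processors (Theorem 3).
- Platform cost is NP-hard to approximate within $\Omega(\log n)$, even if a small polynomial factor of throughput is given up (Theorem 2).
- For $\sigma=O(\log n)$, a cost ratio $O(\log n)$ is achievable. Capacities are exceeded by a factor $1+\varepsilon$ in the constructive scenario and $O(\log n)$ in the other (Theorem 4).

Theorems 1 and 3 are the main results. We know of no earlier super-constant lower bound on throughput in this setting.

The lower bound goes through a problem of cutting a colored forest. This problem resembles firefighting on trees, which Chakrabarty, Goyal and Krishnaswamy [11] related to non-uniform $k$-center by means of geometrically decreasing scales. We use such scales too. In those problems a resource for a high level can also serve a lower one, and a constant violation of the budgets is achievable [11, 12, 13]. Network cards can prevent this substitution. We also use the list form of soundness from set cover reductions [14, 15], and an amplification by copies with common constraints, in the spirit of [16]. The algorithms first cover the tree and then remove overlaps, as in [9, 17]. The new step there is a rounding whose loss depends on $K$ only. Theorem 4 follows the usual greedy approach to set cover and machine activation [18].

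Section 2 describes the models and Section 3 defines the problems. Section 4 proves the lower bounds. Section 5 gives a linear program, and Section 6 presents the algorithms. Section 7 concludes.

## 2 Models

### 2.1 Application model

The $n$ operators form a tree $T=(\mathcal N,E)$. We scale time so that the target throughput is 1. Operator $v$ requires $w_v\ge0$ operations per result, and edge $e$ carries $\delta_e\ge0$ units of data per result. An operator may also need up to two basic objects, each with a prescribed download rate. An object is *shared* if at least two operators need it, and *private* otherwise. The number of shared objects is $\sigma$. A *pipeline*, or left-deep tree, is an application in which $T$ is a path.

For $S\subseteq\mathcal N$ we write:

- $w(S)$ for the total work of $S$;
- $r(S)$ for the total rate of the distinct objects needed by $S$;
- $\partial S$ for the set of edges with exactly one end in $S$.

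For an edge set $E'$, we put $\delta(E')=\sum_{e\in E'}\delta_e$. All numbers are rationals written in binary.

### 2.2 Platform model

Processor $u$ has a speed $s_u$, a card bandwidth $B_u$ and a price $\mathit{cost}_u$, all positive. Its *type* is the pair $(s_u,B_u)$. There are $K$ types, with $m_t$ processors of type $t$. The *heterogeneity* $H$ is the least number $H\ge4$ that bounds the ratio of any two speeds and of any two card bandwidths.

Throughout the paper the platform is switched: the bandwidths of the links and of the data servers are large enough to be ignored.

### 2.3 Mapping model and constraints

A mapping partitions $\mathcal N$ into sets $S_u$, one per processor. These sets may be empty or disconnected. The *slowdown* of a set $S$ on processor $u$ is

$$\mathrm{slow}_u(S)=\max\left\{\frac{w(S)}{s_u},\ \frac{r(S)+\delta(\partial S)}{B_u}\right\}.$$

It is subadditive under unions. The slowdown of a mapping is $\max_u\mathrm{slow}_u(S_u)$, and its cost is the total price of the processors it uses.

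A mapping is *feasible* if its slowdown is at most 1. This is exactly constraints (1) and (2) of [1]. A mapping of slowdown $\alpha$ meets these constraints when the whole application, downloads included, runs $\alpha$ times more slowly. Equivalently, it meets them when all speeds and cards are multiplied by $\alpha$. We call $1/\alpha$ its throughput.

## 3 Problem Definitions

We consider three problems.

- **Throughput**: given a platform, find a mapping of minimum slowdown.
- **Non-Constr**: given a platform, find a feasible mapping of minimum cost.
- **Constr**: given a catalog of processors, each available in any quantity, find a feasible mapping of minimum cost.

For the last two, let OPT be the minimum cost of a feasible mapping. A *$(\beta,\alpha)$-approximation* returns a mapping of cost at most $\beta\cdot\mathrm{OPT}$ and slowdown at most $\alpha$, whenever a feasible mapping exists.

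## 4 Complexity

The two theorems of this section concern all sufficiently large $n$. They hold for pipelines whose objects are all private and of rate zero.

**Theorem 1.** *There are constants $c,\gamma>0$ such that no polynomial-time algorithm distinguishes instances of Throughput that have a feasible mapping from those in which every mapping has slowdown greater than*

1. *$c\log n/(\log\log n)^3$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}\big(N^{O((\log\log N)^3)}\big)$;*
2. *$(\log n)^\gamma$, unless $\mathrm P=\mathrm{NP}$.*

*This holds even when $K\le 2n$ and $H\le4^n$.*

**Theorem 2.** *There is a constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, neither Constr nor Non-Constr has a polynomial-time $(c\log n,\,n^c)$-approximation.*

### 4.1 Colored forests

**Definition 1.** A *colored forest* is a nonempty rooted forest whose nodes have colors $1,\dots,p$. All colors are used, and they increase strictly from parent to child. A *cut* is a set of nodes that meets every root-to-leaf path. Its *congestion* is the largest number of its nodes that have the same color.

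We reduce from projection games. Such a game consists of a bipartite multigraph on $X\cup Y$ with $M$ edges and no isolated vertices, an alphabet $\Sigma$ of size $k\ge2$, an alphabet $\Sigma'$, and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $\lambda$ satisfies $e=(x,y)$ if $\pi_e(\lambda(x))=\lambda(y)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We write $x(e)$ for the end of $e$ in $X$.

We use two known reductions. Each maps a 3-SAT formula of size $N$ to a game whose value is 1 if the formula is satisfiable, and at most $\epsilon$ otherwise.

- **(G1)** [19, 20] For $0<\epsilon<1/2$, one can take $k=(1/\epsilon)^{O(1)}$, with $M$ and the running time at most $N^{O(\log(1/\epsilon))}$.
- **(G2)** [21] For $1/\log N\le\epsilon<1/2$, one can take $M=N^{O(1)}$ and $\log k=(1/\epsilon)^{O(1)}$, with running time polynomial in $N$ and $k$.

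**Lemma 1.** *Let $a,g\ge2$ and $\kappa\ge1$ be integers with $g^\kappa>a$. From a projection game one can build a colored forest with at most*

$$\exp\Big(O\big(\kappa\,(\log (Mg)+g\,a\log a\log k)\big)\Big)\tag{1}$$

*nodes, in time polynomial in this bound and in the size of the game, such that:*

- *if the value is 1, some cut has congestion 1;*
- *if the value is less than $1/(2ga)^2$, every cut has congestion greater than $a$.*

The proof builds sets of nodes called bundles. A satisfying labeling leaves at most one member of each bundle connected to the root. In a game of small value, a cut of congestion $a$ leaves some bundle entirely connected. Each stage multiplies the size of the bundles by $g$.

*Proof.* **Tests.** Let $y\in Y$ have incident edges $e_0,\dots,e_{\Delta-1}$. Choose a prime $P$ between $\max(\Delta,g)$ and twice this number. Each pair $(b_0,b_1)\in\mathbb Z_P^2$ defines a *test* $(f_1,\dots,f_g)$ at $y$, where $f_i$ is the edge with index $((b_0+ib_1)\bmod P)\bmod\Delta$. There are $(Mg)^{O(1)}$ tests in all. For $i\ne j$ and a random test at $y$, the residues $b_0+ib_1$ and $b_0+jb_1$ are uniform and independent. Hence $(f_i,f_j)$ equals any given pair of edges with probability at most $4/\Delta^2$.

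*Claim.* Suppose that the value is less than $1/(2ga)^2$. For any nonempty lists $R_x\subseteq\Sigma$ of size at most $a$, there is a test for which the $g$ sets $\pi_{f_i}(R_{x(f_i)})$ are pairwise disjoint.

Suppose not, and fix $y$. Call $\pi_e(R_{x(e)})$ the image of $e$. For some $i<j$, the images of $f_i$ and $f_j$ intersect in at least a fraction $1/g^2$ of the tests at $y$. So at least $\Delta^2/(4g^2)$ ordered pairs of edges at $y$ have intersecting images. The image of some edge therefore meets the images of at least $\Delta/(4g^2)$ edges. One of its elements lies in at least $\Delta/(4g^2a)$ images, and we give this label to $y$. Labeling each $x$ uniformly from $R_x$ now satisfies an expected fraction at least $1/(4g^2a^2)$ of the edges. This contradiction proves the claim.

**The elimination tree.** We define a tree $U$ whose nodes $\xi$ carry nonempty sets $R(\xi)\subseteq\Sigma$. The root carries $\Sigma$. If $|R(\xi)|\le a$, then $\xi$ is a leaf. Otherwise we split $R(\xi)$ as evenly as possible into $a+1$ nonempty parts. For each part, $\xi$ has a child that carries $R(\xi)$ minus that part. Thus each element of $R(\xi)$ is missing from exactly one child.

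Each step removes at least a fraction $1/(2a+2)$ of the set. So $U$ has depth $O(a\log k)$, and $|U|=\exp(O(a\log a\log k))$.

**Bundles.** We first build a tree in which some nodes are uncolored. A bundle of stage $j$ has $g^j$ members. The only bundle of stage 0 consists of the root. For each bundle $\mathcal B$ of stage $j<\kappa$ we do the following.

- For each $b\in\mathcal B$ and $x\in X$, attach a copy of $U$ whose root is a child of $b$. Denote its nodes by $(b,x,\xi)$.
- For each $x$ and each inner node $\xi$ of $U$, create a color $(\mathcal B,x,\xi)$. Give it to all nodes $(b,x,\xi')$ with $b\in\mathcal B$ and $\xi'$ a child of $\xi$. The copies below different members thus have the same colors.
- Consider each test $(f_1,\dots,f_g)$ and each tuple of leaves $\xi_1,\dots,\xi_g$ of $U$ for which the sets $\pi_{f_i}(R(\xi_i))$ are pairwise disjoint. Create a bundle of stage $j+1$ that consists of one new child of $(b,x(f_i),\xi_i)$ for every $b\in\mathcal B$ and every $i\le g$.

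The members of the bundles of stage $\kappa$ are the *targets*. Each such bundle gets a new color, given to all its members. All remaining nodes are uncolored. We look for sets of colored nodes that meet every path from the root to a target.

To match Definition 1, delete every node with no target at or below it, and splice out the uncolored nodes. Add one isolated node with a new color, so that the forest is nonempty. Number the remaining colors by stage, then by the depth of $\xi$, breaking ties arbitrarily. These changes affect neither conclusion of the lemma, so we argue in the original tree.

Each bundle creates at most $(Mg)^{O(1)}|U|^g$ bundles. Together with its copies of $U$, it accounts for at most $g^\kappa(1+M|U|)$ nodes. This gives (1).

Given a node set $C$, call a node *open* if none of its proper ancestors is in $C$. Call it *alive* if it is open and not in $C$.

**Completeness.** Suppose first that $\lambda$ satisfies all edges. We define $C$ from the top down. It contains every open node $(b,x,\xi)$ with $\lambda(x)\notin R(\xi)$, and every open target. These nodes are colored, and $C$ meets every path to a target.

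We show by induction on the stage that each bundle has at most one open member. Let $\mathcal B$ have this property, and consider a bundle created from it by a test at $y$. Its member with index $(b,i)$ is open only if $(b,x(f_i),\xi_i)$ is alive. Then $b$ is the open member of $\mathcal B$, and $\lambda(x(f_i))\in R(\xi_i)$. The latter gives $\lambda(y)\in\pi_{f_i}(R(\xi_i))$, which holds for at most one $i$.

In particular, $C$ contains at most one target of each color. A node of $C$ with color $(\mathcal B,x,\xi)$ is a child of an alive node $(b,x,\xi)$. There is at most one such $b$, and exactly one child of that node lacks $\lambda(x)$. So no color is used twice.

**Soundness.** Suppose now that the value is less than $1/(2ga)^2$, and that a cut $C$ has congestion at most $a$. We show that every stage has a bundle whose members are all open. This is true at stage 0.

Let $\mathcal B$ be such a bundle, of stage less than $\kappa$. Its members and the roots of their copies of $U$ are uncolored, hence alive. For each $x$ we walk down $U$. At an inner node $\xi$, the set $C$ contains at most $a$ nodes of color $(\mathcal B,x,\xi)$. So one of the $a+1$ children $\xi'$ has no copy $(b,x,\xi')$, $b\in\mathcal B$, in $C$. We move to that child. The walk ends at a leaf $\xi_x$ such that $(b,x,\xi_x)$ is alive for every $b\in\mathcal B$.

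Apply the claim to the lists $R(\xi_x)$. The resulting test, with the leaves $\xi_{x(f_i)}$, defines a bundle of the next stage whose members are all open.

At stage $\kappa$ we obtain $g^\kappa>a$ open targets of one color. All of them must belong to $C$, a contradiction. ∎

### 4.2 From forests to pipelines

We must now express colors using only two numbers per processor. We lay the pipeline on a line, with work equal to length, and place a special operator at each leaf of the forest. An edge at distance $h$ from the nearest leaf has size proportional to $1/h$. Enclosing a special operator then requires a large product of speed and bandwidth. A few cheaper edges mark the intervals that we wish to allow.

**Lemma 2.** *Given a colored forest with $\nu$ nodes and an integer $a\ge1$, one can build in time polynomial in $\nu$ and $a$:*

- *a pipeline with zero download rates, with a* terminal *operator for each leaf and an interval $I_v$ of operators for each node $v$;*
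- *a processor $P_c$ for each color $c$, and a* filler *processor for each non-terminal operator.*

*The platform satisfies $a\le K\le2n$ and $H\le4^n$, and the following properties hold.*

*(a) The interval $I_v$ contains exactly the terminals of the leaves at or below $v$. It has slowdown at most 1 on the processor of the color of $v$. Intervals of incomparable nodes are disjoint.*

*(b) Each non-terminal operator, taken alone, has slowdown at most 1 on its filler.*

*(c) A set of slowdown at most $a$ on a filler contains no terminal.*

*(d) If a set has slowdown at most $a$ on $P_c$, its terminals are covered by at most $a$ intervals $I_v$ with $v$ of color $c$.*

*Proof.* Put

$$A=7a^2,\qquad q=5a^2A,\qquad Q=10\nu a,\qquad \ell_c=Q^{\,p+1-c}\quad(0\le c\le p).$$

**The line.** Join the roots under a virtual root of color 0. Place the leaves on the real line in depth-first order. Two consecutive leaves are at distance $\ell_c/\nu$, where $c$ is the color of their lowest common ancestor. Since $c\le p-1$, this distance is at least $Q^2/\nu\ge100$. Let $Z$ be the set of positions and let $\Lambda=[\min Z-\ell_0,\ \max Z+\ell_0]$. For $y\in\Lambda$, let $h(y)\le\ell_0$ be the distance from $y$ to $Z$.

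Let $v$ have color $c$, and let $[z^-,z^+]$ be the span of its leaves. Each gap inside the span is at most $\ell_c/\nu$, so the span has length at most $\ell_c$. Moreover,

$$\text{every other leaf is at distance at least }\ell_{c-1}/\nu=10a\ell_c\text{ from the span.}\tag{2}$$

Put $J_v=[z^--\ell_c,\ z^++\ell_c]$, and call its two endpoints *gates* of color $c$. By (2), these gates have $h=\ell_c$.

**The pipeline.** Let $D=\{2^j(1+i/q): j\ge0,\ 0\le i<q\}$, with $i,j$ integers. Consecutive elements $d<d'$ of $D$ satisfy $d'-d\le d/q$. The *breakpoints* are the two ends of $\Lambda$, the gates, and the points $y\in\Lambda$ with $h(y)\in D$.

Each segment between consecutive breakpoints is an operator, whose work is its length. Each operator has a private object of rate zero. The edge at an inner breakpoint $y$ has size

$$\delta_y=\begin{cases}1/h(y)&\text{if $y$ is a gate,}\\ A/h(y)&\text{otherwise.}\end{cases}$$

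For $z\in Z$, the segment $[z-1,z+1]$ is one operator. It is the terminal of the leaf at $z$. The interval $I_v$ consists of the operators inside $J_v$.

**The processors.** Processor $P_c$ has speed $3\ell_c$ and card bandwidth $2/\ell_c$. Property (a) follows from $|J_v|\le3\ell_c$, the size of the gates, and (2).

On a non-terminal segment, $h$ stays between two consecutive elements $d<d'$ of $D$. The segment contains no point of $Z$. So $h$ first rises with slope 1 and then falls with slope $-1$, where either phase may be empty. The length of the segment is thus at most $2d/q$, and each incident edge has size at most $A/d$. We give its filler speed $2d/q$ and card bandwidth $2A/d$. This proves (b).

**Size.** Each value in $D$ gives at most $2\nu$ breakpoints, so $n=O(\nu q\log\ell_0)$. This is polynomial in $\nu$ and $a$, as are the bit lengths of all numbers. The breakpoints to the left of $Z$ show that $n\ge q\lfloor\log_2\ell_0\rfloor\ge p$, and they yield at least $q$ filler types. Hence $a\le K\le n+p\le2n$. Speeds lie in $[2/q,\ell_0]$ and cards in $[2/\ell_0,2A]$, so $H\le q\ell_0\le4^n$.

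**Properties (c) and (d).** Let $S$ have slowdown at most $a$ on one of our processors, of type $(s,B)$. Suppose that $S$ contains the terminal at $z$. Let $I$ be the maximal run of consecutive operators of $S$ that contains it. The length of $I$ is at most $as$, which is less than $\ell_0$ for all our processors. So $I$ reaches neither end of $\Lambda$. Each endpoint $y$ of $I$ is then an edge of $\partial S$, and

$$h(y)\le|y-z|\le as,\qquad \delta_y\le aB.\tag{3}$$

For a filler, (3) gives $1\le h(y)\delta_y\le a^2sB=4a^2A/q=4/5$. This contradiction proves (c).

For $P_c$, (3) gives $h(y)\delta_y\le6a^2<A$. So $y$ is a gate, say of a node $v$ of color $c'$. Now (3) reads $\ell_{c'}\le3a\ell_c$ and $\ell_c\le2a\ell_{c'}$. Since $Q>3a$, we get $c'=c$. The point $z$ is within $(3a+1)\ell_c$ of the span of $v$, so by (2) its leaf is at or below $v$. A root-to-leaf path has at most one node of color $c$. Hence both endpoints of $I$ are gates of the same $v$, and $I=I_v$.

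Each such run contributes $2/\ell_c=B$ to $\delta(\partial S)$. There are thus at most $a$ of them, which proves (d). ∎

### 4.3 Proofs of the lower bounds

*Proof of Theorem 1.* We apply Lemmas 1 and 2 with the same $a$, starting from a game with $\epsilon=1/(3ga)^2$.

Suppose first that the formula is satisfiable. Take a cut of congestion 1 and keep only its topmost nodes. Map their intervals onto the processors of their colors. By (a), these intervals are disjoint and contain all terminals. Map every other operator onto its filler. The mapping is feasible.

Suppose now that some mapping has slowdown at most $a$. By (c), all terminals are on the processors $P_c$. By (a) and (d), we obtain a cut of congestion at most $a$. So the formula is satisfiable.

For the first statement, take $a=\lceil\log_2N\rceil$, $g=2$ and $\kappa=\lfloor\log_2a\rfloor+1$, and use (G1). Then $\log M=O(a\log a)$ and $\log k=O(\log a)$. By (1) and Lemma 2, both $n$ and the running time are at most

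$$\exp(O(a\log^3a))=N^{O((\log\log N)^3)}.$$

Also $n\ge a/2$ tends to infinity. It follows that $\log n/(\log\log n)^3=O(a)$.

For the second statement, take $g=a+1$ and $\kappa=1$, and use (G2). Then (1) is $N^{O(1)}\exp(a^{O(1)})$. With $a=\lfloor(\log N)^{2\gamma}\rfloor$ and $\gamma$ small enough, the reduction runs in polynomial time. For large $N$ we then have $(\log n)^\gamma\le a$. ∎

The feasible mappings in this proof give each processor at most one interval, while the soundness argument covers arbitrary mappings. The theorem also holds, with other constants, when computation and communication times are added, since this changes a slowdown by a factor at most 2.

*Proof of Theorem 2.* For some $c_0>0$, it is NP-hard to approximate Set Cover within $c_0\log\nu$, where $\nu$ is the total size of the sets [22]. For each element we create a path. It has one node of color $j$ for each set $j$ that contains the element, in increasing order. Apply Lemma 2 to this forest with $a=\nu^2$. Multiply the speed and the card of each $P_j$ by $\nu$, and give it price 1. Give each filler price $1/n$.

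Suppose that $b$ sets cover all elements. On each path choose one node whose color is in the cover, and map its interval onto the processor of that color. Each processor receives at most $\nu$ intervals. With the other operators on their fillers, the mapping is feasible and costs at most $b+1\le2b$.

Conversely, consider a mapping of slowdown at most $\nu$, possibly with several copies of each processor. Its sets have slowdown at most $a$ on the original processors. By (c) and (d), the indices $j$ for which a copy of $P_j$ is used form a set cover. The size of this cover is at most the cost of the mapping.

Since $n=\nu^{O(1)}$, a small enough $c$ satisfies $n^c\le\nu$ and $2c\log n\le c_0\log\nu$. ∎

## 5 Linear Programming Formulation

We now turn to arbitrary trees. For a type $t$ and an operator $v$, let $p_t(v)=w_v/s_t+r_v/B_t$, where $r_v$ is the total rate of the private objects of $v$. If $v$ needs a shared object of rate greater than $B_t$, we put $p_t(v)=4$ instead. Define the *load*

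$$f_t(S)=\sum_{v\in S}p_t(v)+\frac{\delta(\partial S)}{B_t}.$$

The load is subadditive under unions, and it is additive over the connected components of $S$. A set of slowdown at most 1 has load at most 2.

Let $\tilde f_t$ be obtained by rounding each term $p_t(v)$ and $\delta_e/B_t$ down to a multiple of $1/n$. A connected set involves at most $n$ terms, because its boundary edges lead to distinct operators. So $f_t\le\tilde f_t+1$ on connected sets.

**Definition 2.** A *piece of type $t$* is a connected set $C$ with $\tilde f_t(C)\le2$, and hence $f_t(C)\le3$. A *layout* $\omega$ is a partition of $\mathcal N$ into pieces, each with a specified type. We write $L_t(\omega)$ for the total load of its pieces of type $t$.

**Variables.** There is a variable $\mu_\omega\ge0$ for each layout, and a variable $z$.

**Constraints.** We require $\sum_\omega\mu_\omega=1$, and $\sum_\omega\mu_\omega L_t(\omega)\le z\,m_t$ for every type $t$.

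**Objective function.** We minimize $z$.

**Lemma 3.** *If a feasible mapping exists, one can compute in polynomial time a solution with $z=2$ in which at most $K+1$ layouts have positive weight.*

*Proof.* The connected components of the sets of a feasible mapping form a layout with $L_t\le2m_t$ for all $t$. So the optimum is at most 2.

The dual program has $K+1$ variables. Its separation problem is to minimize $\sum_t\lambda_tL_t(\omega)$ over all layouts, for given prices $\lambda_t\ge0$. We solve it by dynamic programming from the leaves up. For each operator $v$, type $t$ and $j\in\{0,\dots,2n\}$, consider the partitions of the subtree of $v$ in which the piece of $v$ has type $t$ and rounded load $j/n$ so far. We store the least exact price of such a partition.

There are two ways to add a child of $v$. It can join the piece of $v$, in which case the types agree and the rounded loads add up. Or the edge is cut and charged to both sides. The piece of the child is then complete, and we check that its rounded load is at most 2. This takes polynomial time.

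The ellipsoid method [23] therefore gives an optimal solution supported on polynomially many layouts. Restrict the program to these layouts and fix $z=2$. It has $K+1$ constraints besides nonnegativity, so a basic feasible solution has at most $K+1$ positive weights. ∎

## 6 Approximation Algorithms

### 6.1 Removing overlaps

It suffices to cover the operators. The following lemma is the uncrossing step of Svitkina and Tardos [17].

**Lemma 4.** *Given sets $S_u$ that cover $\mathcal N$, one can compute in polynomial time a partition of $\mathcal N$ into sets $S'_u\subseteq S_u$ with $\delta(\partial S'_u)\le\delta(\partial S_u)$. In particular, no load or slowdown increases.*

*Proof.* For any two sets $S$ and $S'$, checking each edge shows that

$$\delta(\partial(S\setminus S'))+\delta(\partial(S'\setminus S))\le\delta(\partial S)+\delta(\partial S').$$

So one of them can give up the intersection without increasing its boundary. Do this once for every pair. Sets only shrink, so disjoint pairs remain disjoint, and the union is unchanged. ∎

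### 6.2 Maximizing throughput

Sampling from the solution of Lemma 3 until every operator is covered would lose a factor $\log n$. We stop after $O(\log 2K)$ samples. The difficulty is that the uncovered set can have a heavy boundary, created by processors with large cards, which a processor with a small card cannot afford. We therefore order the sets by the size of their boundaries, and let each set rely only on the samples that precede it.

**Lemma 5.** *From the solution of Lemma 3 one can compute in polynomial time a family $\mathcal F_t$ of sets for each type $t$, such that:*

- *the families together cover $\mathcal N$;*
- *each member of $\mathcal F_t$ is contained in a piece of type $t$ and has load at most 3;*
- *the total load of $\mathcal F_t$ is $O(m_t\log2K)$.*

*Proof.* **Groups.** Discard the layouts with $\mu_\omega<1/(2K+2)$. The remaining weight is at least $1/2$. For each remaining layout $\omega$ and each type $t$, collect the pieces of type $t$ into *groups*, closing a group as soon as its total load reaches $3m_t$. This gives at most $1+L_t(\omega)/(3m_t)$ groups, each of total load at most $6m_t$. Each of them gets weight $\mu_\omega$.

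The groups of one type have total weight at most $1+2/3<2$. So the number $G$ of groups is at most $4K(K+1)$. Every operator lies in groups of total weight at least $1/2$.

For group $j$, let $t_j$ be its type, $x_j$ its weight, $V_j$ the union of its pieces, and $E_j$ the union of the boundaries of its pieces. Then $\partial V_j\subseteq E_j$ and

$$\sum_{v\in V_j}p_{t_j}(v)+\frac{\delta(E_j)}{B_{t_j}}\le6m_{t_j}.\tag{4}$$

Number the groups so that $\delta(E_1)\le\dots\le\delta(E_G)$.

**Sampling.** Put $R=\lceil8\ln(12G^2)\rceil$. For each type we make $R$ draws, all independent. A draw returns group $j$ of that type with probability $x_j/2$, and nothing with the remaining probability. A group is *selected* if it is drawn or has weight at least $1/4$. At most $R+8$ groups of each type are selected.

The *residue* $W_j$ of group $j$ is the set of operators $v\in V_j$ such that:

- the groups $i<j$ that contain $v$ have total weight at least $1/4$;
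- none of these groups is drawn.

Suppose that $v$ is in no selected group, and let $j$ be the last group that contains it. Then $x_j<1/4$, so the earlier groups that contain $v$ have total weight at least $1/4$. Hence $v\in W_j$. The selected groups and the residues thus cover $\mathcal N$, whatever the draws. By independence, for all $v$ and $j$,

$$\Pr[v\in W_j]\le e^{-R/8}.\tag{5}$$

**The load of the residues.** Let $C$ be a piece of group $j$, and put $E_{\le j}=E_1\cup\dots\cup E_j$. We claim that $\partial(C\cap W_j)\subseteq E_{\le j}$. Indeed, the two ends of an edge outside $E_{\le j}$ are both in $C$ or both outside it. They also belong to the same sets $V_i$ for $i\le j$, and these memberships determine membership in $W_j$.

Define the following numbers, which do not depend on the draws:

$$c_j(v)=p_{t_j}(v)+\frac{\delta(\{e\in E_{\le j}:v\in e\})}{B_{t_j}}.$$

By the claim, and since the pieces of a group are disjoint,

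$$\sum_{C\text{ in group }j}f_{t_j}(C\cap W_j)\le\sum_{v\in W_j}c_j(v).\tag{6}$$

The ordering gives $\delta(E_{\le j})\le G\,\delta(E_j)$. Each edge has two ends, so (4) yields $\sum_{v\in V_j}c_j(v)\le12G\,m_{t_j}$. Consider

$$\Phi=\sum_{j=1}^G\frac1{m_{t_j}}\sum_{v\in W_j}c_j(v).$$

By (5), $\mathbb E[\Phi]\le12G^2e^{-R/8}\le1$. Once some draws are fixed, each conditional probability of $v\in W_j$ is an explicit product. We can therefore fix the draws one at a time without increasing the conditional expectation. This gives $\Phi\le1$ in deterministic polynomial time.

**The families.** Put into $\mathcal F_t$ all pieces of the selected groups of type $t$. In addition, for every piece $C$ of every group $j$ of type $t$, put into $\mathcal F_t$ whichever of $C$ and $C\cap W_j$ has the smaller load. Either choice contains $C\cap W_j$, so the families cover $\mathcal N$. Every member has load at most 3. By (6) and $\Phi\le1$, the total load of $\mathcal F_t$ is at most $6m_t(R+8)+m_t$. Finally, $R=O(\log2K)$. ∎

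**Theorem 3.** *On switched platforms, Throughput has a deterministic polynomial-time approximation algorithm with ratio $O(\log2K+\sigma)$. It also has one with ratio $O(\log\log H+\sigma)$.*

*Proof.* Suppose first that a feasible mapping exists, and apply Lemmas 3 and 5. For each type $t$, assign the members of $\mathcal F_t$ one by one to a processor of that type with least total load. Each processor receives at most the average load plus 3, which is $O(\log2K)$. Take the union of the sets on each processor and apply Lemma 4.

The load accounts for everything except the shared objects. An operator mapped onto type $t$ belongs to a piece of type $t$, so it has $p_t(v)\le3$. Each of its shared objects therefore has rate at most $B_t$. These objects add at most $\sigma$ to the slowdown.

In general, we multiply all speeds and cards by a guess $\theta$ of the optimum. If all works and rates are zero, a single processor is optimal. Otherwise the optimum is at least the smallest positive ratio of a work to a speed or of a rate to a card. It is at most the slowdown of a one-processor mapping. So polynomially many powers of two include a $\theta$ between the optimum and twice the optimum. We try them all, skip those for which the linear program has no solution with $z=2$, and return the best mapping.

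For the second ratio, first round all speeds and cards up to powers of two. This loses a factor at most 2 and leaves at most $(2+\log_2H)^2$ types. ∎

The instances of Theorem 1 have $\sigma=0$ and $a\le K\le2n$. Under the assumption of its first statement, the term $\log 2K$ is thus optimal up to a factor $O((\log\log K)^3)$. These instances also have $H\le4^n$, so $\log\log H$ cannot be replaced by $(\log\log H)^{1-\varepsilon}$ for any $\varepsilon>0$.

Conversely, the wide range of numbers in Lemma 2 is needed. When $H$ is polynomial in $n$ and $\sigma=0$, Theorem 3 gives the ratio $O(\log\log n)$.

### 6.3 Minimizing cost

**Theorem 4.** *On switched platforms, for every $\varepsilon\in(0,1]$, Constr has a $(1+\ln n,\ 1+\varepsilon)$-approximation, and Non-Constr has an $(O(\log n),O(\log n))$-approximation. Both run in time $2^\sigma$ times a polynomial in the input size and $1/\varepsilon$.*

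*Proof.* **One processor.** Given a processor $u$ and a set $W$ of uncovered operators, we first show how to find a set $S$ with $\mathrm{slow}_u(S)\le1+\varepsilon$ that covers at least as much of $W$ as any set of slowdown at most 1.

Enumerate the set of shared objects that $u$ downloads, and forbid the operators that need any other. Round each term $w_v/s_u$, $r_v/B_u$ and $\delta_e/B_u$ down to a multiple of $\varepsilon/(2n)$. A dynamic program on the tree maximizes $|S\cap W|$. Its state records whether the current operator is in $S$, the rounded work, and the rounded traffic. We require the work to be at most 1, and likewise the traffic together with the shared downloads. Each sum has at most $2n$ rounded terms, so the error is at most $\varepsilon$.

**Constr.** Run this procedure for each processor in the catalog, buy the one with least price per newly covered operator, and repeat. Some processor of an optimal mapping covers operators of $W$ at a unit price at most $\mathrm{OPT}/|W|$. The total price is thus at most $(1+\frac12+\dots+\frac1n)\,\mathrm{OPT}$. Lemma 4 turns the cover into a mapping.

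**Non-Constr.** Take $\varepsilon=1$. By trying powers of two, we may assume that we know $\Gamma$ with $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$. We proceed in rounds. Let $W$ be the uncovered set at the start of a round, and put $\theta=|W|/(2\Gamma)$. Visit each processor $u$ once, and run the procedure on the operators that are still uncovered. Accept the set if it covers at least $\theta\,\mathit{cost}_u$ new operators. The processors accepted in the round have total price at most $|W|/\theta=2\Gamma$.

Let $g_u$ be the number of operators newly covered by $u$, which is zero if its set is rejected. Let $W'$ be the uncovered set after the round. For each nonempty set $S_u^*$ of an optimal mapping, the guarantee of the procedure gives $|S_u^*\cap W'|\le g_u+\theta\,\mathit{cost}_u$. Summing these inequalities,

$$|W'|\le(|W|-|W'|)+|W|/2,$$

so $|W'|\le\frac34|W|$. After $O(\log n)$ rounds, all operators are covered. Each round adds at most $4\,\mathrm{OPT}$ to the cost and at most 2 to the slowdown of any processor. Lemma 4 completes the proof. ∎

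For $\sigma=O(\log n)$, both algorithms run in polynomial time. By Theorem 2, their cost ratios are optimal up to a constant factor unless P = NP. Under the assumption of the first statement of Theorem 1, the slowdown for Non-Constr is optimal up to a factor $O((\log\log n)^3)$, whatever cost is allowed.

## 7 Conclusion

We have studied the approximability of operator mapping when processors differ in both speed and card bandwidth. Assume that NP has no quasi-polynomial algorithms. On switched platforms with a bounded number of shared objects, the best polynomial-time ratio for throughput is then $(\log K)^{1-o(1)}$, and pipelines are already this hard. In the same setting the best ratio for cost is $\Theta(\log n)$, with the slowdowns allowed in Theorem 4.

Several questions remain. A factor $(\log\log K)^3$ separates our two bounds on throughput. Our algorithms do not handle the link and server constraints of [1], and their ratio or running time degrades when many objects are shared. The lower bounds apply to these settings, but stronger ones may hold there.
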